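# Finite Length of the Generalized Projections of Proximal Point Iterates and the Relative Interior of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative scheme of Plubtieng and Sriprad generates a sequence whose generalized projections onto the solution set $F$ converge strongly. We determine the sets $F$ for which this convergence is always absolute. In a 2-uniformly convex and uniformly smooth Banach space with weakly sequentially continuous duality mapping, the projections have finite length for all admissible data with solution set $F$ if and only if $F$ has an interior point relative to its closed affine hull. Without weak continuity, the same condition characterizes finite length of the projections of quasi-Fejér sequences. In a Hilbert space we obtain a dichotomy. If the condition fails, then for any prescribed nonsummable step sizes some proximal point sequence of a Lipschitz convex function has projections of infinite $p$-variation for every $p<2$, whereas the 2-variation is always finite.

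## 1. Introduction

Let $E$ be a real, smooth and 2-uniformly convex Banach space with duality mapping $J$. Let $T\subset E\times E^*$ be maximal monotone, with resolvents $J_r=(J+rT)^{-1}J$. The proximal point algorithm
$$x_{n+1}=J_{r_n}x_n,\quad n=1,2,\ldots, \tag{1.1}$$
was studied by Rockafellar [1] in Hilbert spaces and by Kamimura et al. [2] in Banach spaces. Plubtieng and Sriprad [3] combined it with the projection method of Iiduka and Takahashi [4] for an $\alpha$-inverse-strongly-monotone operator $A:C\to E^*$:
$$\begin{aligned}y_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\ x_{n+1}&=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JJ_{r_n}y_n\big).\end{aligned}\tag{1.2}$$
Here $\Pi_C$ is the generalized projection onto the closed convex set $C$.

We call the data *admissible* if they satisfy the hypotheses of [3, Theorem 3.1]:

- $x_1\in C$ and $D(T)\subset C\subset J^{-1}(\bigcap_{r>0}R(J+rT))$;
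- $F=VI(C,A)\cap T^{-1}0$ is nonempty, and $\|Ay\|\le\|Ay-Au\|$ for $y\in C$, $u\in F$;
- $\alpha_n\in[0,1]$, $r_n>0$, and $\{\lambda_n\}$ lies in a compact subinterval of $(0,c^2\alpha/2)$, where $1/c$ is the 2-uniform convexity constant used in [3].

Algorithm (1.1) is the admissible case $C=E$, $A=0$, $\alpha_n=0$.

For admissible data, the *shadow* $\{\Pi_Fx_n\}$ converges strongly [3, Theorem 3.1]. We ask for which solution sets $F$ one always has
$$\sum_{n=1}^\infty\|\Pi_Fx_{n+1}-\Pi_Fx_n\|<\infty. \tag{1.3}$$

Strong convergence of shadows in Hilbert spaces goes back to Baillon and Brézis [5]. If $F$ has interior points, then the iterates themselves have finite length; see Moreau [6], [7, Chapter 5], and, for summable errors, [8]. In finite dimensions, steepest descent curves and proximal sequences of convex functions that attain their minimum have finite length [9, 10]. In infinite dimensions, the examples of Güler [11] and Hundal [12] show that the iterates may fail to converge in norm, although their shadows converge. These results give sufficient conditions and examples for particular solution sets. We know of no earlier necessary condition on $F$ for (1.3).

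In this paper we show that, when $E$ is also uniformly smooth and $J$ is weakly sequentially continuous, (1.3) holds for all admissible data exactly when $F$ has nonempty relative interior (Theorem 3.9). Sufficiency is a routine adaptation of the interior point argument in [6–8]. Necessity is the main result. It requires a counterexample for *every* closed convex set with empty relative interior, including unbounded sets and sets whose span is dense in $E$.

The proof rests on a lemma about convex sets in arbitrary Banach spaces (Lemma 3.2). From it we construct a long path in $F$ that violates Fejér monotonicity only by summable errors, and we then lift this path to an exact proximal sequence. Finally, we apply the construction to convex minimization and to nonexpansive mappings in Hilbert spaces, and we show that our variation exponent is optimal for the positive cone of $L^s$, $1<s\le2$.

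## 2. Preliminaries

Unless stated otherwise, $E$ is a real, smooth and 2-uniformly convex Banach space, and $F\subset E$ is nonempty, closed and convex. Let $M$ be the closed linear span of $F-F$. The *relative interior* $\operatorname{ri}F$ consists of those $z\in F$ for which
$$\{z+h:h\in M,\ \|h\|\le\rho\}\subset F \tag{2.1}$$
for some $\rho>0$.

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Expanding both sides gives
$$\phi(y,u)-\phi(y,z)+\phi(u,z)=2\langle y-u,Jz-Ju\rangle. \tag{2.2}$$

**Lemma 2.1** (see [13]). *There is $\mu>0$ such that $\phi(x,y)\ge\mu\|x-y\|^2$ for all $x,y\in E$. Consequently $\langle x-y,Jx-Jy\rangle\ge\mu\|x-y\|^2$, and $J^{-1}$ is $1/\mu$-Lipschitz.*

The generalized projection $\Pi_Fx$ is the minimizer of $\phi(\cdot,x)$ on $F$.

**Lemma 2.2** (see [14]). *A point $u\in F$ equals $\Pi_Fx$ if and only if $\langle y-u,Jx-Ju\rangle\le0$ for all $y\in F$. In that case $\phi(y,u)+\phi(u,x)\le\phi(y,x)$ for all $y\in F$.*

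Write $P=\Pi_FJ^{-1}$. Adding two instances of Lemma 2.2, we obtain
$$\mu\|Pp-Pq\|^2\le\langle Pp-Pq,p-q\rangle,\qquad p,q\in E^*. \tag{2.3}$$

A sequence $\{x_n\}$ is *quasi-Fejér* with respect to $F$ if there are $\xi_n\ge0$ with $\xi=\sum_n\xi_n<\infty$ such that
$$\phi(y,x_{n+1})\le\phi(y,x_n)+\xi_n\qquad(y\in F,\ n\ge1). \tag{2.4}$$
For admissible data, (1.2) satisfies (2.4) with $\xi_n=0$; see [3, (3.7)].

A *gauge* is a continuous nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The $\Phi$-*variation* of $\{u_n\}$ is the supremum of $\sum_k\Phi(\|u_{n_{k+1}}-u_{n_k}\|)$ over all finite increasing sequences of indices. For $\Phi(t)=t^p$ we call it the $p$-variation. The 1-variation is the length.

Put
$$\omega_z(t)=\sup_{\|h\|\le t}\phi(z+h,z).$$
We call $\Phi$ *coarse* if $\omega_z(t)/\Phi(\kappa t)\to0$ as $t\downarrow0$, for every $z\in E$ and every $\kappa>0$. Two cases will be used.

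(a) If $E$ is uniformly smooth, then $\|\cdot\|^2$ is Fréchet differentiable, so $\Phi(t)=t$ is coarse.

(b) Suppose that $E$ is $s$-uniformly smooth, $1<s\le2$, that is, its modulus of smoothness is $O(t^s)$. Then every gauge with $\Phi(t)/t^s\to\infty$ as $t\downarrow0$ is coarse. Indeed,
$$\phi(z+h,z)\le\|z+h\|^2+\|z-h\|^2-2\|z\|^2=O(\|h\|^s).$$
To see the last estimate for $z\ne0$, note that the two norms have sum $2\|z\|+O(\|h\|^s)$ and differ by at most $2\|h\|$. For $z=0$ it is immediate.

**Lemma 2.3** (see [15]). *Let $X$ be a nonempty ordered set in which every increasing sequence has an upper bound. Let $S:X\to\mathbb R$ be increasing and bounded above. Then there is $x\in X$ such that $S(x')=S(x)$ whenever $x\preceq x'$.*

**Lemma 2.4** (see [16, Section 2.8]). *In a reflexive Banach space, each point of the weak closure of a bounded set is the weak limit of a sequence in that set.*

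The next lemma is a standard consequence of weak continuity; compare property $(m_2)$ in [17].

**Lemma 2.5.** *Suppose that $J$ is weakly sequentially continuous. Let $e_j\in E^*$ satisfy $\|e_j\|=1$ and $e_j\rightharpoonup0$. For $p\in E^*$ and $t\ge0$, put $x_j=J^{-1}(p+te_j)$. Then*
$$x_j\rightharpoonup J^{-1}p,\qquad \|p+te_j\|^2\to\|p\|^2+t^2,\qquad\langle x_j,e_j\rangle\to t. \tag{2.5}$$

*Proof.* The sequence $\{x_j\}$ is bounded, and every weak subsequential limit $x$ satisfies $Jx=p$. This proves the first assertion. By dominated convergence,
$$\|p+te_j\|^2-t^2=2\int_0^1\langle J^{-1}(\theta p+te_j),p\rangle\,d\theta\to\|p\|^2.$$
For $t>0$, the last assertion follows from $\|p+te_j\|^2=\langle x_j,p\rangle+t\langle x_j,e_j\rangle$. For $t=0$ it is clear. □

The lemma applies to Hilbert spaces. It also applies to the $\ell^2$-sum of the spaces $\ell^s_n$, $n\ge1$, with $1<s<2$, where $J$ acts on each finite-dimensional block separately.

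## 3. Main Result

We begin with the upper estimates, which follow classical arguments.

**Theorem 3.1.** *Let $\{x_n\}$ satisfy (2.4), and put $u_n=\Pi_Fx_n$. Then the 2-variation of $\{u_n\}$ is at most $(\phi(u_1,x_1)+\xi)/\mu$. If $z\in F$ and $\rho>0$ satisfy (2.1), then*
$$\sum_{n=1}^\infty\|u_{n+1}-u_n\|\le\frac{\phi(z,x_1)+\xi}{2\mu\rho}. \tag{3.1}$$

*Proof.* Put $d_n=\phi(u_n,x_n)$. For $n<m$, Lemmas 2.1 and 2.2 give
$$\mu\|u_n-u_m\|^2\le\phi(u_n,x_m)-d_m\le d_n-d_m+\sum_{j=n}^{m-1}\xi_j.$$
These bounds telescope along any increasing sequence of indices, which proves the first assertion.

Next apply (2.4) to $y=z+h$, where $h\in M$ and $\|h\|\le\rho$. Taking the supremum over $h$, we obtain
$$2\rho\,\big\|(Jx_n-Jx_{n+1})|_M\big\|\le\phi(z,x_n)-\phi(z,x_{n+1})+\xi_n.$$
Since $u_n-u_{n+1}\in M$, (2.3) shows that the left side is at least $2\mu\rho\|u_n-u_{n+1}\|$. Summation gives (3.1). □

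At a noninterior point of a convex set there are functionals that are almost bounded below by their value at that point. However, such a functional may increase only very slowly along the set. The following lemma finds one that also increases at a definite rate, at the same scale. The successive splittings in its proof resemble those used for the $K$-functional in real interpolation.

**Lemma 3.2.** *Let $G$ be a closed convex subset of an arbitrary real Banach space $M$. Suppose that $G$ has dense linear span, and that $0$ belongs to $G$ but not to its interior. Then, for every $a_0>0$, there are $a\in(0,a_0)$, $y\in G$ and $w\in M^*$ such that*
$$\|w\|\le1,\qquad\|y\|\le a,\qquad\langle y,w\rangle\ge\frac a{65},\qquad\inf_{x\in G}\langle x,w\rangle\ge-a. \tag{3.2}$$

*Proof.* Put $\sigma(w)=\sup_{x\in G}\langle x,-w\rangle$. This function is nonnegative, sublinear and lower semicontinuous. Let $\varepsilon_j=4^{-j}a_0/2$ for $j\ge0$. By separating from $G$ a point of norm at most $\varepsilon_0$, we find $w_0$ with $\|w_0\|=1$ and $\sigma(w_0)\le\varepsilon_0$.

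Given $w_j$ with $\sigma(w_j)\le\varepsilon_j$, let $b_j$ be the least $b\ge0$ such that
$$\langle x,w_j\rangle-\varepsilon_{j+1}\le b\|x\|\qquad(x\in G). \tag{3.3}$$
Clearly $b_j\le\|w_j\|$. By the Hahn–Banach sandwich theorem, there is a continuous affine function $\langle\cdot,d_j\rangle+\gamma$ that is at most $b_j\|\cdot\|$ on $M$ and at least the left side of (3.3) on $G$. Necessarily $\|d_j\|\le b_j$ and $\gamma\le0$. Therefore
$$w_{j+1}=d_j-w_j$$
satisfies $\sigma(w_{j+1})\le\varepsilon_{j+1}$ and $\|w_{j+1}\|\le2\|w_j\|$. In particular, $b_j\le2^j$.

We claim that $b_i>\varepsilon_i/a_0$ for some $i$. Otherwise $\sum_j\|d_j\|\le2/3$, so $(-1)^jw_j$ converges to some $w_\infty$ with $\|w_\infty\|\ge1/3$. Lower semicontinuity along the even and the odd indices gives $\sigma(w_\infty)=\sigma(-w_\infty)=0$. Thus $w_\infty$ vanishes on $G$, and hence on $M$. This is a contradiction.

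Since $3^{-j}b_j\to0$, we may choose $j\ge i$ that maximizes $3^{-j}b_j$ among all indices $j\ge i$. Then
$$b_j\ge b_i>\varepsilon_j/a_0,\qquad b_{j+1}\le3b_j,\qquad b_{j+2}\le9b_j.$$
Hence the functional
$$v=w_j+w_{j+3}=d_j-d_{j+1}+d_{j+2}$$
satisfies $\|v\|\le13b_j$ and $\sigma(v)\le2\varepsilon_j$.

By the minimality of $b_j$, some $x\in G$ satisfies $\langle x,w_j\rangle>\varepsilon_{j+1}+b_j\|x\|/2$. Let $y\in G$ be the point of the segment $[0,x]$ with $\langle y,w_j\rangle=\varepsilon_{j+1}$. Then
$$\|y\|\le\frac{\varepsilon_j}{2b_j},\qquad\langle y,v\rangle\ge\varepsilon_{j+1}-\varepsilon_{j+3}\ge\frac{\varepsilon_j}5.$$
Thus (3.2) holds with $a=\varepsilon_j/b_j$ and $w=v/(13b_j)$. □

For $z,u\in F$, define the *cost* of the step from $z$ to $u$ by
$$\Delta(z,u)=\sup_{y\in F}\langle y-u,Jz-Ju\rangle\in[0,\infty]. \tag{3.4}$$
By Lemma 2.1 and (2.2),
$$\Delta(z,u)\ge\mu\|z-u\|^2,\qquad\phi(y,u)\le\phi(y,z)+2\Delta(z,u)\quad(y\in F). \tag{3.5}$$

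**Lemma 3.3.** *Let $\Phi$ be a coarse gauge, let $z\in F\setminus\operatorname{ri}F$, and let $\varepsilon>0$. Then there is $u\in F\setminus\{z\}$ such that*
$$\Delta(z,u)\le\varepsilon\min\{1,\Phi(\|u-z\|)\}. \tag{3.6}$$

*Proof.* Apply Lemma 3.2 to $G=F-z$, and extend $w$ to $E$ without increasing its norm. For $t\ge0$, the point $u_t=P(Jz+tw)$ maximizes $2t\langle x-z,w\rangle-\phi(x,z)$ over $x\in F$. Comparing it with $x=z+y$, we get
$$2t\langle u_t-z,w\rangle\ge\frac{2ta}{65}-\omega_z(a).$$
Thus $\langle u_{t_0}-z,w\rangle\ge a/130$ for $t_0=65\,\omega_z(a)/a$. Since $u_0=z$ and $P$ is continuous, there is $t\in(0,t_0]$ such that $u=u_t$ satisfies $\langle u-z,w\rangle=a/130$. In particular, $\|u-z\|\ge a/130$.

For $x\in F$, Lemma 2.2 and (3.2) yield
$$\langle x-u,Jz-Ju\rangle\le t\langle u-x,w\rangle\le t\Big(\frac a{130}+a\Big)\le66\,\omega_z(a).$$
Hence $\Delta(z,u)\le66\,\omega_z(a)$. Since $a$ can be arbitrarily small and $\Phi$ is coarse, (3.6) follows. □

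Lemma 3.3 gives no lower bound for the size of the step, so repeating it might produce only a short path. The ordering principle removes this difficulty.

**Theorem 3.4.** *Suppose that $\operatorname{ri}F=\emptyset$ and that $\Phi$ is a coarse gauge. For every $z_1\in F$ and $\delta>0$, there is a strongly convergent sequence $\{z_k\}\subset F$ starting at $z_1$, with $z_{k+1}\ne z_k$, such that*
$$\sum_{k=1}^\infty\Delta(z_k,z_{k+1})\le\delta,\qquad\sum_{k=1}^\infty\Phi(\|z_{k+1}-z_k\|)=\infty. \tag{3.7}$$

*Proof.* The *cost* of a finite chain in $F$ is the sum of $\Delta$ over its steps. Its *size* is the sum of $\Phi$ over the norms of its steps. Fix $z\in F$ and $\varepsilon>0$. We first find a finite chain starting at $z$ with cost at most $3\varepsilon$ and size at least $1/2$.

On $F\times[0,\infty)$, write $(y,\tau)\preceq(y',\tau')$ if $\tau\le\tau'$ and, for every $\eta>0$, some finite chain from $y$ to $y'$ has
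$$\text{cost}\le\varepsilon(\tau'-\tau)+\eta,\qquad\text{size}\ge\tau'-\tau-\eta.$$
This relation is reflexive and transitive. By (3.5), it implies
$$\phi(x,y')\le\phi(x,y)+2\varepsilon(\tau'-\tau)\qquad(x\in F). \tag{3.8}$$
Taking $x=y$ gives $\mu\|y-y'\|^2\le2\varepsilon(\tau'-\tau)$. In particular, the relation is an order.

Let $(y_k,\tau_k)$ be an increasing sequence with $\tau_k\to\tau<\infty$. Then $y_k$ converges strongly to some $y\in F$. Passing to the limit in (3.8) and using (2.2), we find
$$2\Delta(y_k,y)\le2\varepsilon(\tau-\tau_k)+\phi(y,y_k)\to0.$$
Append the step from $y_k$ to $y$ to a chain from $y_i$ to $y_k$, with $k$ large. This shows that $(y_i,\tau_i)\preceq(y,\tau)$ for every $i$.

Suppose that no $(y,\tau)\succeq(z,0)$ has $1\le\tau\le2$. Then every increasing sequence in
$$X=\{(y,\tau)\succeq(z,0):\tau<1\}$$
has an upper bound in $X$. Let $(y,\tau)\in X$ be given by Lemma 2.3 with $S(y,\tau)=\tau$. Choose $u$ by Lemma 3.3 at the point $y$, and put $\tau'=\tau+\Delta(y,u)/\varepsilon$. Then $(y,\tau)\preceq(u,\tau')$ and $\tau<\tau'<2$. Our supposition forces $(u,\tau')\in X$, which contradicts the choice of $(y,\tau)$.

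Hence some $(y,\tau)\succeq(z,0)$ has $1\le\tau\le2$. Taking $\eta=\min\{\varepsilon,1/2\}$ gives the required finite chain.

Now concatenate such chains, starting from $z_1$ and using $\varepsilon=2^{-j}\delta/3$ for the $j$th chain. After deleting consecutive repetitions, we obtain (3.7). Finally, (3.5) gives
$$\mu\|z_k-z_m\|^2\le2\sum_{j\ge k}\Delta(z_j,z_{j+1})\qquad(m>k),$$
so $\{z_k\}$ converges. □

By (3.5), the sequence in Theorem 3.4 is quasi-Fejér, and it is its own shadow. Together with Theorem 3.1, this proves the following result, in which no weak continuity is assumed.

**Corollary 3.5.** *Let $E$ be 2-uniformly convex and uniformly smooth. Every quasi-Fejér sequence with respect to $F$ has a shadow of finite length if and only if $\operatorname{ri}F\ne\emptyset$.*

We next pass from this path to an exact proximal sequence. The cost of each step will be paid by a displacement in a new direction that is almost normal to $F$.

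**Lemma 3.6.** *If $\operatorname{ri}F=\emptyset$, there is a weakly null sequence of unit functionals $e_j\in E^*$ such that $\sup_{y\in F}\langle y,e_j\rangle\to0$.*

*Proof.* Fix $z_0\in F$. Let $Z\subset F$ be a finite set containing $z_0$, let $\bar z$ be its average, and let $0<\varepsilon\le1$. Since $\bar z\notin\operatorname{ri}F$, some point of $(\bar z+M)\setminus F$ lies within $\varepsilon/|Z|$ of $\bar z$. Separation in $M$, followed by extension to $E$, gives a functional $e$ with $\|e\|=\|e|_M\|=1$ and
$$\sup_{y\in F}\langle y-\bar z,e\rangle\le\varepsilon/|Z|.$$
The numbers $\sup_{y\in F}\langle y-z,e\rangle$, $z\in Z$, are nonnegative and have sum at most $\varepsilon$. Hence each is at most $\varepsilon$.

As $Z$ increases and $\varepsilon$ decreases to zero, these functionals form a net. Let $e_\infty$ be the weak limit of a subnet. It vanishes on $F-F$, and hence on $M$. Therefore $e'=e-e_\infty$ satisfies
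$$1\le\|e'\|\le2,\qquad\sup_{y\in F}\langle y-z_0,e'\rangle\le\varepsilon.$$
By Lemma 2.4 in $E^*\times\mathbb R$, a sequence of such pairs $(e',\varepsilon)$ converges weakly to $(0,0)$. Normalizing the functionals completes the proof. □

**Lemma 3.7.** *Suppose that $J$ is weakly sequentially continuous and $\operatorname{ri}F=\emptyset$. Let $\{z_k\}\subset F$ converge strongly to $z_\infty$, and suppose that the numbers $\Delta_k=\Delta(z_k,z_{k+1})$ are positive and have sum at most $1/4$. Let $\delta_k>0$ be arbitrary. Then there is a sequence $x_k\to z_\infty$ such that*
$$\|\Pi_Fx_k-z_k\|\le\delta_k,\qquad\|x_1-z_1\|\le\frac6\mu\Big(\sum_k\Delta_k\Big)^{1/2}, \tag{3.9}$$
*and such that $w_k=Jx_k-Jx_{k+1}$ satisfies*
$$\langle y-x_{k+1},w_k\rangle\le-\Delta_k\qquad\text{for all }y\in F\cup\{x_m:m\ge k+2\}. \tag{3.10}$$

*Proof.* Put $g_k=Jz_k-Jz_{k+1}$ and $b_k=2\sqrt{\Delta_k}\le1$. For $m,j\ge1$, define
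$$t_{mj}=\begin{cases}0,&j\le m-2,\\ b_j,&j=m-1,\\ 2b_j,&j\ge m.\end{cases}$$
Choose $\gamma_i>0$ so small that the tails $\Gamma_j=\sum_{i\ge j}\gamma_i$ satisfy
$$\Gamma_j\le\tfrac13\min\{\Delta_j,\Delta_{j+1}\},\qquad4\Gamma_j\le\mu\min\{\delta_j^2,\delta_{j+1}^2\}. \tag{3.11}$$

We select functionals $e_1,e_2,\ldots$ from the sequence in Lemma 3.6. Write
$$x_{m,i}=J^{-1}\Big(Jz_m+\sum_{j\le i}t_{mj}e_j\Big),$$
so that $x_{m,0}=z_m$ and $x_{m,i}=z_m$ for $i\le m-2$. Given $e_1,\ldots,e_{i-1}$, choose $e_i$ so that the following hold.

1. $\sup_{y\in F}\langle y,e_i\rangle\le\gamma_i$, and $|\langle z_m,e_i\rangle|\le\gamma_i$ for all $m$.
2. $|\langle x_{m,i}-x_{m,i-1},g\rangle|\le\gamma_i$ for $m\le i+1$ and $g\in\{g_1,\ldots,g_i,e_1,\ldots,e_{i-1}\}$.
3. $|\langle x_{m,i},e_i\rangle-t_{mi}|\le\gamma_i$ for $m\le i+1$.
4. $\|\sum_{j=m}^ib_je_j\|^2<2\sum_{j=m}^ib_j^2$ for $m\le i$.

Every sufficiently late term of that sequence works. For condition 1, use Lemma 3.6 and the relative compactness of $\{z_m\}$. The other conditions are finitely many inequalities, which follow from (2.5) and, for condition 4, from the induction hypothesis.

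By condition 4, the series $\sum_jb_je_j$ converges. Define
$$x_m=J^{-1}\Big(Jz_m+\sum_jt_{mj}e_j\Big)=\lim_{i\to\infty}x_{m,i}.$$
Condition 4 and Lemma 2.1 show that $\|x_m-z_m\|\to0$ and give the second estimate in (3.9). By (2.3) and condition 1,
$$\mu\|\Pi_Fx_m-z_m\|^2\le\sum_jt_{mj}\langle\Pi_Fx_m-z_m,e_j\rangle\le4\Gamma_{\max\{m-1,1\}}.$$
With (3.11), this gives the first estimate.

Summing over the stages of the selection, conditions 1–3 yield
$$|\langle x_m,e_j\rangle-t_{mj}|\le\Gamma_j\quad(m,j\ge1),\qquad|\langle x_m-z_m,g_k\rangle|\le\Gamma_k\quad(m\ge k+1). \tag{3.12}$$
Moreover,
$$w_k=g_k+b_{k-1}e_{k-1}+b_ke_k,$$
where the middle term is omitted for $k=1$. From (3.11) and (3.12),
$$\big|\langle x_m,w_k\rangle-\langle z_m,g_k\rangle-b_kt_{mk}\big|\le\Delta_k\qquad(m\ge k+1). \tag{3.13}$$

For $m=k+1$ we have $b_kt_{mk}=4\Delta_k$, so
$$\langle x_{k+1},w_k\rangle\ge\langle z_{k+1},g_k\rangle+3\Delta_k.$$
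For $m\ge k+2$ we have $t_{mk}=0$, so (3.13) and (3.4) give
$$\langle x_m,w_k\rangle\le\langle z_{k+1},g_k\rangle+2\Delta_k.$$
The same upper bound holds for $\langle y,w_k\rangle$, $y\in F$, by (3.4), condition 1 and (3.11). This proves (3.10). □

Condition (3.10) is a strict Bregman form of self-contractedness. The idea of fitting a convex function to a self-contracted path is known for smooth Euclidean curves [18]. We use an elementary piecewise affine version of it.

**Theorem 3.8.** *Let $E$ be 2-uniformly convex and smooth, with weakly sequentially continuous duality mapping. Suppose that $\operatorname{ri}F=\emptyset$ and that $\Phi$ is a coarse gauge. Then there are a Lipschitz convex function $f:E\to[0,\infty)$ with $\operatorname{argmin}f=F$, numbers $r_k\to\infty$, and a strongly convergent sequence*
$$x_{k+1}=(J+r_k\partial f)^{-1}Jx_k$$
*such that*
$$\sum_{k=1}^\infty\Phi(\|\Pi_Fx_{k+1}-\Pi_Fx_k\|)=\infty. \tag{3.14}$$
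*The starting point can be taken arbitrarily close to any given point of $F$.*

*Proof.* Take $\{z_k\}$ from Theorem 3.4, starting at the given point, with $\delta\le1/4$ as small as desired. Apply Lemma 3.7. Since $\Phi$ is continuous, the $\delta_k$ can be chosen so that each term in (3.14) is at least $\Phi(\|z_{k+1}-z_k\|)/2$. Then (3.14) holds, and it remains to construct $f$.

Let $R$ be the diameter of $\{x_k\}$, and put $\beta_k=\langle x_k-x_{k+1},w_k\rangle$. By (3.10), $w_k\ne0$, so $0<\beta_k\le R\|w_k\|$. Choose $\theta_k\in(0,1/k]$ successively so that
$$\theta_kR\|w_k\|\le\tfrac12\theta_{k-1}\min\{\beta_{k-1},\Delta_{k-1}\}\qquad(k\ge2). \tag{3.15}$$
Define
$$c_k=\sum_{j\ge k}\theta_j\beta_j>0,\qquad\ell_k(x)=c_{k+1}+\theta_k\langle x-x_{k+1},w_k\rangle.$$
By (3.15), the terms of this series decrease at least by a factor of two. Hence
$$c_{k+1}\le2\theta_{k+1}\beta_{k+1}\le\theta_k\Delta_k.$$

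We have $\ell_k(x_k)=c_k$ and $\ell_k(x_{k+1})=c_{k+1}$. By (3.10), $\ell_k\le0$ on $F$ and at every $x_m$ with $m\ge k+2$. For $m<k$, (3.15) gives
$$\ell_k(x_m)\le c_k+\theta_kR\|w_k\|\le c_{k-1}\le c_m.$$
Thus $\sup_k\ell_k$ is nonpositive on $F$ and equals $c_m$ at $x_m$.

Since $\operatorname{dist}(x_m,F)\to0$, for each $i\ge1$ there is $\kappa_i\in(0,1]$ such that
$$\kappa_i\big(\operatorname{dist}(x_m,F)-1/i\big)_+\le c_m\qquad\text{for all }m.$$
Put
$$f(x)=\max\Big\{\sup_k\ell_k(x),\ \sum_{i=1}^\infty2^{-i}\kappa_i\big(\operatorname{dist}(x,F)-1/i\big)_+\Big\}. \tag{3.16}$$
This function is convex and nonnegative, and it vanishes exactly on $F$. It is Lipschitz because $\{\theta_kw_k\}$ is bounded. Furthermore, $f(x_m)=c_m$, so
$$\ell_k\le f\ \text{ on }E,\qquad\ell_k=f\ \text{ at }x_k\text{ and }x_{k+1}. \tag{3.17}$$
Consequently $\theta_kw_k\in\partial f(x_{k+1})$. With $r_k=1/\theta_k$, this says that $Jx_k\in Jx_{k+1}+r_k\partial f(x_{k+1})$. □

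We can now answer the question posed in the introduction.

**Theorem 3.9.** *Let $E$ be a 2-uniformly convex and uniformly smooth Banach space with weakly sequentially continuous duality mapping. For a nonempty closed convex set $F\subset E$, the following are equivalent.*

1. *$\operatorname{ri}F\ne\emptyset$.*
2. *Condition (1.3) holds for (1.2) with all admissible data having solution set $F$.*
3. *Condition (1.3) holds for (1.1) whenever $r_n\to\infty$ and $T=\partial f$, where $f$ is Lipschitz and convex with $\operatorname{argmin}f=F$.*

*Proof.* Theorem 3.1 shows that (1) implies (2). Statement (3) is a special case of (2). Theorem 3.8, with $\Phi(t)=t$, shows that (3) fails when (1) fails. □

A compact convex set has nonempty relative interior exactly when it is finite-dimensional. We therefore obtain the following corollary.

**Corollary 3.10.** *In Theorem 3.9, suppose that $F$ is compact. Then (1.3) holds for all admissible data with solution set $F$ if and only if $F$ is finite-dimensional.*

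## 4. Application

We first consider convex minimization in a Hilbert space $H$, where $\Pi_F$ is the metric projection $P_F$. Here the step sizes can be prescribed, and the quadratic estimate of Theorem 3.1 is sharp for every solution set with empty relative interior.

**Theorem 4.1.** *Let $F\subset H$ be nonempty, closed and convex, with $\operatorname{ri}F=\emptyset$. Let $r_n>0$ satisfy $\sum_nr_n=\infty$, and let $\Phi$ be a gauge with $\Phi(t)/t^2\to\infty$ as $t\downarrow0$. Then there are a Lipschitz convex function $f$ with $\operatorname{argmin}f=F$ and a strongly convergent sequence*
$$y_{n+1}=\operatorname*{argmin}_{y\in H}\Big\{f(y)+\frac1{2r_n}\|y-y_n\|^2\Big\} \tag{4.1}$$
*such that $\{P_Fy_n\}$ has infinite $\Phi$-variation. In particular, one such sequence can be chosen whose shadow has infinite $p$-variation for every $1\le p<2$.*

*Proof.* The gauge $\Phi$ is coarse, so we may follow the proof of Theorem 3.8. The only restrictions on $\theta_k$ there are upper bounds determined by earlier choices. We can therefore take
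$$\theta_k^{-1}=\sum_{N_k\le n<N_{k+1}}r_n$$
for suitable integers $1=N_1<N_2<\cdots$.

By (3.17) and convexity, $f=\ell_k$ on the segment $[x_k,x_{k+1}]$. Hence $\theta_kw_k=\theta_k(x_k-x_{k+1})$ is a subgradient of $f$ at every point of this segment. Set $y_1=x_1$ and
$$y_{n+1}=y_n-r_n\theta_kw_k\qquad(N_k\le n<N_{k+1}).$$
These points run along the successive segments, and $y_{N_k}=x_k$. Thus they satisfy (4.1) and converge strongly. By (3.14), their shadow has infinite $\Phi$-variation.

For the last assertion, take $\Phi(t)=t^2\log(e+1/t)$. On every bounded interval, this gauge is at most a constant multiple of $t^p$ for each $p<2$. □

We next treat nonexpansive mappings and the gradient method. The following corollary shows that any variation exponent below two improves automatically to one.

**Corollary 4.2.** *Let $F\subset H$ be nonempty, closed and convex, and fix $\alpha>0$ and $1\le p<2$. The following are equivalent.*

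1. *$\operatorname{ri}F\ne\emptyset$.*
2. *For every nonexpansive $S:H\to H$ with fixed point set $F$ and every $x\in H$, the sequence $\{P_FS^nx\}$ has finite length.*
3. *For every convex $g:H\to\mathbb R$ with $1/\alpha$-Lipschitz gradient and $\operatorname{argmin}g=F$, every sequence $x_{n+1}=x_n-\alpha\nabla g(x_n)$ has a shadow of finite $p$-variation.*

*Proof.* Theorem 3.1 shows that (1) implies (2). By the Baillon–Haddad theorem, $I-\alpha\nabla g$ is nonexpansive, so (2) implies (3).

If (1) fails, apply Theorem 4.1 with $r_n=\alpha$, and let $g$ be the Moreau envelope of $f$ with parameter $\alpha$. Then $g$ is convex and has minimizer set $F$. Its gradient is $1/\alpha$-Lipschitz, and $I-\alpha\nabla g=(I+\alpha\partial f)^{-1}$; see [7]. Thus (3) fails. □

Finally, we consider the positive cone, the usual constraint set in complementarity problems. It shows that the smoothness exponent in case (b) of Section 2 cannot be improved in Theorem 3.4.**Theorem 4.3.** *Let $E=L^s[0,1]$ or $\ell^s$, where $1<s\le2$, and let $K$ be its positive cone. Every quasi-Fejér sequence with respect to $K$ has a shadow of finite $s$-variation. For every gauge with $\Phi(t)/t^s\to\infty$ as $t\downarrow0$, some such sequence has a shadow of infinite $\Phi$-variation.*

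*Proof.* The space $E$ is 2-uniformly convex and $s$-uniformly smooth. The cone $K$ spans $E$ and has empty interior. The second assertion therefore follows from Theorem 3.4.

For the first, let $\{x_n\}$ be quasi-Fejér; in particular, it is bounded. By (2.4), the functional $Jx_n-Jx_{n+1}$ is bounded above on $K$. Hence $Jx_n\le Jx_{n+1}$. The positive parts $q_n=(Jx_n)_+$ therefore form a bounded increasing sequence.

We may discard any initial zero terms; if all $q_n$ vanish, the shadow is constant. With $s'=s/(s-1)$, Lemma 2.2 gives
$$\Pi_Kx_n=J^{-1}q_n=\|q_n\|^{2-s'}v_n,\qquad v_n=q_n^{s'-1}.$$
The sequence $\{v_n\}$ is nonnegative, increasing and bounded in $E$. Since $\sum_ka_k^s\le(\sum_ka_k)^s$ for $a_k\ge0$, we have
$$\sum_k\|v_{n_{k+1}}-v_{n_k}\|^s\le\sup_n\|v_n\|^s$$
along all increasing sequences of indices. The scalar factors $\|q_n\|^{2-s'}$ are bounded and monotone. Their product with $v_n$ thus has finite $s$-variation. □

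**Remark 4.4.** When $J$ is not weakly sequentially continuous, as in $L^s$ and $\ell^s$ with $1<s<2$, we have proved necessity of $\operatorname{ri}F\ne\emptyset$ only for quasi-Fejér sequences. We do not know whether it is then necessary for the exact scheme (1.2). Outside Hilbert spaces, the step sizes in Theorem 3.8 are chosen by the construction rather than prescribed.
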